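# Closed-form Bayesian evidence for mixture models: a classification at every number of components

Claude

*Autonomous unpublished manuscript*

**Abstract**

The evidence of a mixture of independence models is a finite sum over allocations, and whether that sum reduces to a formula in the counts has been an open question. A formula in harmonic numbers was recently found for two components and one categorical variable. We answer the question for every model in the family and every number of components $g\ge2$. A closed form here is a solution of a triangular system of first-order recurrences in the counts, a class that includes all expressions in factorials, harmonic numbers and nested sums of linear forms. Under uniform priors the evidence has a closed form if and only if the model is a single categorical variable or a $2\times2$ table. In these two cases a closed form exists under every polynomial prior density. For $2\times k$ tables with $k\ge3$, it exists under integer Dirichlet priors whose weight exponent is at least the total column exponent. No other model has a closed form under any integer Dirichlet prior that treats the components alike; this covers the binomial mixture with two or more trials and the latent-class model with three or more items. In the Dirichlet process limit, with an integer Dirichlet base measure, the evidence fails to satisfy a polynomial recurrence even in a single count. The impossibility results at finite $g$ concern formulas in several counts and leave individual data rays open.

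**Keywords:** marginal likelihood; mixture model; latent class model; closed form; nested sums; maximum likelihood degree.

## 1 Introduction

Conjugate Bayesian analysis rests on a formula: for one multinomial population, the probability of the data is a ratio of factorials. Once the data may come from several latent populations, that probability, the evidence, becomes a sum over all assignments of observations to populations. Evans et al. (1989) gave such sums for the two-class model of a contingency table and found them too unwieldy to use. Whether they can be summed has remained unclear, because an unsuccessful search does not show that a formula is absent.

We decide the question under uniform priors for all mixtures of independence models. This family contains the binomial and multinomial mixtures, the latent-class models and the naive Bayes networks.

### 1.1 Known results

Lin et al. (2009) showed that the evidence is rational and gave algorithms that evaluate it for one dataset at a time. Borinsky et al. (2023) treated it as an Euler integral, and Schwartz (2026) applied the reduction methods of Feynman integrals to it.

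The closest work is that of Schwartz and Sen (2026). For one categorical variable and two components they express the evidence in harmonic numbers, under any integer Dirichlet priors. For more components they obtain a multiple sum over contingency tables, which requires uniform component priors, and they leave other priors open. For the four-trial binomial mixture they report an unsuccessful search for a recurrence along a ray of counts. We know of no earlier proof that a mixture evidence lacks a closed form.

The corresponding question for maximum likelihood is well understood. Huh (2014) and Duarte et al. (2021) characterized the models with a rational estimator through Horn's parameterization, which also describes the singularities of hypergeometric series (Passare et al., 2005). That connection suggested the obstruction used below. It does not by itself decide the Bayesian question. For example, a latent-class model with enough classes fills the probability simplex, so its estimator is the empirical distribution, yet we show that its evidence usually has no closed form.

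### 1.2 Contributions and techniques

**The classification (Section 2).** The answer is the same for every finite $g\ge2$.

| model | uniform prior | integer Dirichlet priors |
|---|---|---|
| one categorical variable | closed form | always |
| $2\times2$ table | closed form | always |
| $2\times k$ table, $k\ge3$ | none | for some priors |
| every other model | none | never |

Here an integer Dirichlet prior has symmetric weights and identically distributed components.

**Closed forms at any $g$ (Section 3).** Stokes' theorem reduces the evidence to the twisted de Rham cohomology of the faces of the parameter space. In the solvable cases we cut each face into products of lines, on which the integrals are Beta functions. The cohomological setting is that of Loeser and Sabbah (1991) and Bitoun et al. (2019), and the cutting is in the spirit of Brown's linear reducibility (2009).

**Impossibility (Sections 4 and 5).** The generating function of the evidence is the $g$-th power of a one-component integral. Taking the power multiplies singularities together, and each product of two singularities brings in the likelihood equations of a small two-class model. A closed form would force all solutions of those equations to have equal modulus, and we exhibit solutions that do not. The two-trial binomial mixture needs a finer argument, which turns on the wave operator in three variables. The local analysis of singular integrals is classical (Pham, 2011).

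### 1.3 Organization

Section 2 defines closed forms and states the theorem. Section 3 proves the positive cases, Section 4 develops the obstruction, and Section 5 applies it. Section 6 discusses the scope of the result. Appendix A contains a stationary-phase computation.

## 2 Models and closed forms

### 2.1 Models and notation

An observation consists of $F$ factors. Factor $f$ has $k_f\ge2$ states and is read $r_f\ge1$ times, so there are $M=\sum_f r_f$ readings in all. A cell $v$ records how many readings of each factor fall in each state.

One component has a parameter $\theta$ in a product of simplices $\Theta$. Its cell probabilities $x_v(\theta)$ are products of multinomial probabilities, and $\sum_vx_v=1$. With weights $\sigma$, the mixture and its evidence are

$$p_v=\sum_{a=1}^g\sigma_a\,x_v(\theta^a),\qquad Z(U)=\mathbb E\prod_vp_v^{U_v}.\tag{2.1}$$

Dropping the multinomial coefficients from $x_v$ changes $Z$ by a factor $\prod_v c_v^{U_v}$ and affects none of our statements.

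An *integer Dirichlet prior* takes $\sigma\sim\mathrm{Dir}(\alpha,\dots,\alpha)$ and, independently, $\theta^1,\dots,\theta^g$ iid from a product of Dirichlet distributions. All hyperparameters are positive integers. The uniform prior has all of them equal to one.

### 2.2 What counts as a closed form

We extend an array $c:\mathbb N^l\to\mathbb C$ by zero to $\mathbb Z^l$, and identify two arrays if they agree off the zero set of a nonzero polynomial. Arrays then form a vector space over $K=\mathbb C(u_1,\dots,u_l)$, on which the shifts $S_i:u\mapsto u+e_i$ act.

**Definition 1.** An array *has a closed form* if it is a $K$-linear combination of arrays $f_1,\dots,f_n$ that satisfy, for some $m\ge1$,

$$f_j(u+me_i)=\sum_{j'\le j}R_{ijj'}(u)\,f_{j'}(u),\qquad R_{ijj'}\in K,\quad 1\le i\le l.\tag{2.2}$$

The class is closed under sums, products and shifts. It contains:

- rational functions and exponentials;
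- factorials of linear forms, and their reciprocals;
- harmonic numbers and nested hypergeometric sums evaluated at linear forms;
- indicators of rational half-spaces and of congruence classes, so that formulas may have finitely many cases;
- any array whose first differences in all directions are closed forms.

The two-component formulas of Schwartz and Sen are therefore closed forms. The allocation sum does not qualify automatically, because its summand depends on the counts. For $l=1$ the definition gives the interlacings of nested hypergeometric sums, known as Liouvillian sequences (Abramov and Petkovšek, 1994; Hendriks and Singer, 1999; Reutenauer, 2012).

Call a finite-dimensional $K$-space with shift operators *triangular* if it has a complete flag stable under all $S_i^m$, for some $m$. Stable subspaces, quotients, extensions and tensor products of triangular spaces are triangular. An array has a closed form exactly when the span of its shifts is triangular.

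**Lemma 1 (Restriction).** *Let the prior density be a polynomial. If $Z$ has a closed form, then so does its restriction to the counts supported on any set $E$ of cells, and so does every sequence $n\mapsto Z(U+nV)$ with $U,V\in\mathbb N^l$.*

*Proof.* The function $Z(s)=\mathbb E\prod p_v^{s_v}$ is holomorphic for $\operatorname{Re}s_v>-\varepsilon$ and bounded by one for $\operatorname{Re}s_v\ge0$. By Carlson's theorem, applied one variable at a time, a polynomial recurrence holds for the array if and only if it holds for this function. So $Z(s)$ lies in a triangular space of meromorphic functions, with a flag $(W_j)$.

Let $H$ be an affine hyperplane containing the subspace in question. Restrict to $H$ the elements of each $W_j$ that have no pole along $H$. Any two of them satisfy a relation $af+a'f'\in W_{j-1}$, with polynomials $a,a'$ not both vanishing on $H$. The restricted flag therefore has steps of dimension at most one over $\mathbb C(H)$. It is stable under the forward shifts in $m\mathbb Z^l$ parallel to $H$. Repeating the step reaches the subspace. ∎

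### 2.3 The classification

**Theorem 1.** *Let $g\ge2$ be finite.*

*(a) For one categorical variable ($M=1$) and for the $2\times2$ table, $Z$ has a closed form under every polynomial prior density on the parameter polytope. This includes every integer Dirichlet prior.*

*(b) For the $2\times k$ table with $k\ge3$, consider an integer Dirichlet prior with column hyperparameters $\beta_1,\dots,\beta_k$. If $\alpha\ge\sum_j\beta_j$, then $Z$ has a closed form. Under the uniform prior it has none.*

*(c) For every other model, $Z$ has no closed form under any integer Dirichlet prior.*

By Lemma 1, in the positive cases the evidence is a Liouvillian sequence along every ray of counts. In the negative cases no formula exists even if it may fail on a hypersurface of count vectors. The positive part of (b) includes the likelihood-equivalent priors of Heckerman et al. (1995) with integer hyperparameters.

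## 3 Closed forms at any number of components

### 3.1 Reduction to the faces

Let $X$ be a smooth complex variety with regular functions $p_v$, and let $X^\circ=\{\prod_vp_v\ne0\}$. Write $H^*(X,p)$ for the algebraic de Rham cohomology of $X^\circ$ over $K$, with differential $d+\sum_vu_v\,dp_v/p_v$. The shift $S_v$ acts on it by $u_v\mapsto u_v+1$ together with multiplication by $p_v$. We call $X$ *solvable* if $H^*(X,p)$ is triangular.

This cohomology is finite-dimensional, has a long exact Gysin sequence for a smooth closed subvariety, and obeys the Künneth formula (Hotta et al., 2008, §§1.5, 1.7, 3.2). These constructions commute with the shifts, which gives the first two of the following rules.

**(S1)** If $X'\subset X$ is smooth and closed, and two of $X'$, $X$ and $X\setminus X'$ are solvable, so is the third.

**(S2)** If $(X,p)$ and $(X',p')$ are solvable, so is $X\times X'$ with the functions $p_vp'_v$.

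**(S3)** Any $X$ with constant $p$ is solvable. So is an affine space, or a hyperplane $t_1+\dots+t_n=c$ with $c\in\{0,1\}$, when each $p_v$ is a constant times a monomial in the $t_i$.

Constant functions give a diagonal shift action. For the rest of (S3), first take a line with $p_v=c_vy^{a_v}(1-y)^{b_v}$. At most two points are removed, and each cohomology group has dimension at most one. Affine spaces follow by (S2).

For a hyperplane put $t=t_{n-1}+t_n$. The locus $t=0$ is a smaller hyperplane times a line. On $t\ne0$, substitute $(t_{n-1},t_n)=(ty,\,t(1-y))$. Induction with (S1) and (S2) finishes the argument.

**Lemma 2 (Faces).** *Let the parameters range over a polytope, and let the $p_v$ and the prior density be polynomials. If the complex affine span of every face is solvable, then $Z$ has a closed form.*

*Proof.* Let $\Gamma$ be a face with span $X$. Let $W_\Gamma$ be the $K$-span of the arrays $U\mapsto\int_\Gamma\omega\,p^U$, where $\omega$ is a regular top form on $X^\circ$. The integrand is polynomial once all $U_v$ are large, and we set the array to zero elsewhere. If $X^\circ$ is empty, put $W_\Gamma=0$.

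By Stokes' theorem, twisted exact forms map into the sum of the spaces attached to the facets of $\Gamma$. Modulo that sum, $W_\Gamma$ is a quotient of the top cohomology of $X$. Induction on the dimension shows that each $W_\Gamma$ is triangular. The evidence belongs to the space of the whole polytope. ∎

### 3.2 One variable and the $2\times2$ table

A *cone* is a smooth variety $X$ with an action of $\mathbb C^*$ and a map $y:X\to\mathbb C^l$ that is homogeneous of degree one. Its *slice* is the smooth variety $\{\sum_vy_v=1\}$, with $p=y$. The product of two cones carries the map $y+y'$. A cone with $y=0$ is *inert*.

For a set $\mathcal C$ of cones, let $\langle\mathcal C\rangle$ be the smallest class that contains $\mathcal C$ and is closed under isomorphism and two operations. The first is the two-out-of-three rule of (S1), for invariant subvarieties. The second is multiplication by an inert cone.

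If the members of $\mathcal C$ have solvable slices, then so do the members of $\langle\mathcal C\rangle$. Both operations commute with multiplication by a fixed cone. Hence $\langle\mathcal C\rangle$ is closed under products as soon as it contains the products of any two members of $\mathcal C$.

The span of a face of the mixture polytope is, up to an affine-space factor, the slice of a product of *component cones*. A component cone is $\mathbb C\times A$ with $y=\sigma x(\theta)$, where $A$ is the span of a face of $\Theta$. To prove Theorem 1(a) it therefore suffices to find a set $\mathcal C$ with solvable slices such that $\langle\mathcal C\rangle$ contains the component cones and is closed under products. The part $\sigma=0$ of a component cone is inert, so only $\sigma\ne0$ needs attention.

**One variable.** Let $\mathcal C$ consist of the subspaces spanned by vectors $e_i$ and $e_i-e_j$. The product of two subspaces is isomorphic to their sum times an inert vector space. The part $\sigma\ne0$ of a component cone is a coordinate subspace with its sum-zero hyperplane removed.

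Each member of $\mathcal C$ is a direct sum over disjoint blocks of cells, with the coordinates in each block either free or summing to zero. Its slice is empty or a product of hyperplanes as in (S3), and so is solvable.

**The $2\times2$ table.** Put $h=e_1-e_2$ and $\nu(\theta)=(\theta,1-\theta)$. Let $\mathcal C$ consist of the cone

$$R=\{(\theta,\gamma)\in\mathbb C\times\mathbb C^2\},\qquad y=\nu(\theta)\otimes\gamma,$$

together with all subspaces spanned by subsets of the nine tensors $e\otimes e'$, where $e,e'\in\{e_1,e_2,h\}$.

*Component cones.* The part $\gamma\in\mathbb Ce'$ of $R$ consists of an inert piece and $(\mathbb C^2\otimes e')\setminus(\mathbb Ch\otimes e')$, so it lies in $\langle\mathcal C\rangle$. On $\sigma\ne0$ take $\gamma$ to be $\sigma$ times the column vector. A component cone with $\theta$ free then becomes either $R\setminus\{\gamma\in\mathbb Ch\}$ or $\{\gamma\in\mathbb Ce_j,\ \gamma\ne0\}$. With $\theta\in\{0,1\}$ it is a difference of two subspaces in $\mathcal C$.

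*Products.* In $R\times R$, the part $\theta=\theta'$ is $R$ times an inert plane. The part $\theta\ne\theta'$ is $\mathbb C^4$ times an inert variety.

Next consider $R\times\mathbb C(e\otimes e')$, and let $\phi$ be a nonzero linear form that kills $e'$. This product has three pieces.

1. Where $\nu(\theta)=e$, it is a product of subspaces.
2. Elsewhere, if $\phi(\gamma)=0$, it is $\mathbb C^2\otimes e'$ times an inert curve.
3. On the remainder, applying $\phi$ to the second tensor factor of $y$ gives $\phi(\gamma)\nu(\theta)$. This determines $\theta$, and then the other coordinates. So $y$ is an isomorphism onto the complement of $e\otimes\mathbb C^2+\mathbb C^2\otimes e'$ and $h\otimes\mathbb C^2+\mathbb C^2\otimes e'$.

All three pieces are generated by the subspaces in $\mathcal C$ alone. Every nonzero subspace in $\mathcal C$ is a product of such lines, so $\langle\mathcal C\rangle$ is closed under products.

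*Slices.* The slice of $R$ is a product of two lines. A subspace with a nonempty slice contains some $e_i\otimes e_j$, say $e_1\otimes e_1$. Modulo this vector, in the coordinates $(a,b,c)=(p_{12},p_{21},p_{22})$, the other spanning tensors are proportional to

$$(1,0,0),\ (0,1,0),\ (0,0,1),\ (0,1,-1),\ (1,0,-1),\ (1,1,-1).$$

Spans inside a coordinate hyperplane have $X^\circ$ empty. The others are the whole space, the line through $(1,1,-1)$, and the planes $b+c=0$, $a+c=0$, $a=b$ and $a+b+c=0$. Up to transposition their slices are the full hyperplane $\sum p_{ij}=1$ and

$$(1-t,t,t,-t),\qquad(1-a,a,b,-b),\qquad(t_1,\tfrac{t_2}2,\tfrac{t_2}2,t_3),\qquad(1,a,b,c),$$

with $t_1+t_2+t_3=1$ in the third and $a+b+c=0$ in the fourth. Each is solvable by (S2) and (S3). This proves Theorem 1(a). ∎

As an illustration, take three components, one binary variable and uniform priors. Extracting a coefficient from Eq. (4.1) below gives

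$$Z(n,n)=\frac{6\,(n!)^2}{(2n+2)!}\left[2(n+1)(H_{2n+2}-H_{n+1})-\frac1{n+1}+\frac{1-(n+1)(n+2)H_n^{(2)}}{2n+3}\right],$$

where $H_n=\sum_{j\le n}1/j$ and $H_n^{(2)}=\sum_{j\le n}1/j^2$. The first values are $1$, $5/24$ and $41/900$.

### 3.3 The $2\times k$ table with $\alpha\ge\sum_j\beta_j$

Let class $a$ have row vector $\nu(\theta_a)$ and column vector $b_a$, and set $\gamma_{aj}=\sigma_ab_{aj}$. The parameter space becomes $[0,1]^g\times\Delta_{gk-1}$. The density of $\gamma$ is proportional to

$$\prod_a\Big(\sum_j\gamma_{aj}\Big)^{\alpha-\sum_j\beta_j}\prod_{a,j}\gamma_{aj}^{\beta_j-1},$$

which is a polynomial, so Lemma 2 applies. Column $j$ of $p$ is $\sum_a\gamma_{aj}\nu(\theta_a)$.

Stratify the span of a face by the arrangement of hyperplanes $\theta_a=\theta_b$, $\theta_a=0$ and $\theta_a=1$. Over a stratum $\Omega$, each column ranges over $0$, over a line $\mathbb C\nu(\theta_a)$, or over $\mathbb C^2$. The piece over $\Omega$ is therefore the product of $\Omega$, a hyperplane $\sum t_i=1$ and an affine space. Each nonzero cell has the form $t_i$, $t_i\theta_a$ or $t_i(1-\theta_a)$.

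Every flat of the arrangement is a product of lines, so it is solvable for such monomials. By (S1) and induction on dimension, every $\Omega$ is solvable. Rules (S1)–(S3) now give the positive part of Theorem 1(b). ∎

## 4 An obstruction from singularities

In Sections 4 and 5.1–5.4 the prior is an integer Dirichlet prior, and we assume, for a contradiction, that $Z$ has a closed form. By Lemma 1 we may restrict the counts to any set $E$ of cells.

### 4.1 The generating function

For $z\in\mathbb C^E$ put $P_z(\theta)=1-\sum_{v\in E}z_vx_v(\theta)$. The Dirichlet identity $\mathbb E(\sum_a\sigma_aP_a)^{-g\alpha}=\prod_aP_a^{-\alpha}$ gives

$$G(z):=\sum_U\frac{(g\alpha)_{|U|}}{\prod_vU_v!}\,Z(U)\,z^U=\Phi(z)^g,\qquad\Phi(z)=\mathbb E\,P_z(\theta)^{-\alpha}.\tag{4.1}$$

Here $(x)_n$ is the rising factorial. This is the finite form of the transform of Cifarelli and Regazzini (1990).

Let $\mathcal D$ be the ring generated by $z_v^{\pm1}$ and $\vartheta_v=z_v\partial_v$. On coefficient arrays, $\vartheta_v$ acts as $u_v$ and $z_v$ acts as $S_v^{-1}$. The coefficients of $G$ have a closed form, so $K\otimes_{\mathbb C[\vartheta]}\mathcal DG$ is triangular.

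We write the principal symbol of an operator at a covector $\zeta$ as a function of $(z,u)$, where $u_v=z_v\zeta_v$.

**Proposition 1 (Equal moduli).** *For each $v\in E$ there is an operator $L$ with polynomial coefficients such that $LG=0$ and the symbol of $L$ is a product of nonzero factors $A(u)+z_v^mB(u)$.*

*This symbol cannot vanish on an irreducible variety $\Lambda$ of pairs $(z,u)$ that has, over every $u$ in a nonempty open subset of $\mathbb C^E$, two points with different values of $|z_v|$.*

*Proof.* Suppose an element of $\mathcal DG$ lies in the $j$-th space of the flag. That element and its product with $z_v^m$ are $K$-dependent modulo the $(j-1)$-th space. So a nonzero operator $A(\vartheta)+B(\vartheta)z_v^m$ moves it one step down. At the bottom of the flag a nonzero polynomial in $\vartheta$ kills it. Compose these operators, starting from $G$. Symbols multiply, which proves the first claim.

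If the product vanishes on $\Lambda$, then so does one factor. Since $\Lambda$ covers an open set of $u$, that factor has $B\ne0$. Hence $z_v^m=-A(u)/B(u)$ for generic $u$, which fixes $|z_v|$. ∎

### 4.2 Crossing singularities

The function $\Phi$ is holomorphic on the star-shaped open set where $P_z$ omits $(-\infty,0]$. For real $z$ define the boundary value $\Phi_+(z)=\lim_{\varepsilon\downarrow0}\Phi(z/(1-i\varepsilon))$.

A *critical zero* of $P_z$ is a zero at which the restriction of $P_z$ to the open face containing it is stationary. Every zero at a vertex counts. A critical zero is *nondegenerate* if two conditions hold: the Hessian along the face is nonsingular, and the derivative in each coordinate that vanishes on the face is nonzero. As $z$ varies, such a point persists as a critical point $\theta_i(z)$. Its critical value $y_i(z)$ satisfies

$$dy_i=-\sum_vx_v(\theta_i)\,dz_v.\tag{4.2}$$

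**Lemma 3 (Local form).** *Suppose all critical zeros of $P_{z^0}$ are nondegenerate. Near $z^0$, where all $y_i>0$, the limit defining $\Phi_+$ holds locally uniformly with all derivatives, and $\Phi_+=A+\sum_i\Sigma_i$ with*

$$\Sigma_i=\begin{cases}B_i\,y_i^{e_i}&e_i\notin\mathbb Z,\\ B_i\,y_i^{e_i}\log y_i&e_i\in\{0,1,\dots\},\\ B_i\,y_i^{e_i}+C_i\log y_i&e_i\in\{-1,-2,\dots\}.\end{cases}$$

*The functions $A,B_i,C_i$ are smooth near $z^0$, and $B_i(z^0)\ne0$. The exponent $e_i$ is half the dimension of the face, plus the Dirichlet hyperparameters of the vanishing coordinates, minus $\alpha$.*

The proof is in Appendix A. In particular, differential equations for $\Phi^g$ pass to $\Phi_+^g$.

Now let $(y_1,y_2,y')$ be real coordinates near $z^0$, and put $Y=\{y_1=y_2=0\}$. Consider a function $\Psi$ on the quadrant $y_1,y_2>0$ that is a finite sum of smooth functions times monomials

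$$y_1^\lambda(\log y_1)^i\cdot y_2^\mu(\log y_2)^j,\qquad\lambda,\mu\in\tfrac12\mathbb Z.$$

Taylor expansion in $y_1,y_2$ gives a unique formal series in these monomials, with coefficients that are smooth in $y'$. Call a monomial *mixed* if neither of its two factors is a polynomial.

**Lemma 4 (Crossing).** *Suppose $L\Psi=0$ and some mixed monomial of $\Psi$ has a nonzero coefficient at $z^0$. Then the symbol of $L$ vanishes on the span of $dy_1$ and $dy_2$ over a nonempty open subset of $Y$.*

*Proof.* Differential operators preserve the span of the unmixed monomials, so we work modulo that span. Let $\Psi_0$ be the mixed part of least total degree $\lambda+\mu$ that is not identically zero in $y'$.

Let $L$ have order $N$. The part of $L$ that lowers total degree by $N$ is $q(y';\partial_1,\partial_2)$, where $q$ is the symbol of $L$ on the span of $dy_1,dy_2$. Every other part lowers the degree by less. Hence $q(y';\partial_1,\partial_2)\Psi_0\equiv0$.

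In one variable, $\partial$ is injective on the span of the functions $y^\lambda(\log y)^i$ modulo polynomials. Fix $y'$ with $\Psi_0\ne0$, and suppose $q\ne0$ there. Apply the term of $q$ with the highest power of $\partial_1$ to the part of $\Psi_0$ with the lowest degree in $y_1$. The result is nonzero, and no other term has the same degree in $y_1$. This is a contradiction. ∎

**Proposition 2 (Two critical zeros).** *Suppose $P_{z^0}$ has exactly two critical zeros, both nondegenerate, and the first lies on a face of even dimension. Suppose also that $dy_1$ and $dy_2$ are independent. Then the symbol of any operator that kills $G$ vanishes at*

$$u_v=z_v\big(c_1x_v(\theta_1)+c_2x_v(\theta_2)\big)\tag{4.3}$$

*for all $c_1,c_2$ and all $z$ in a nonempty open subset of $\{y_1=y_2=0\}$.*

*Proof.* The exponent $e_1$ is an integer. Let $\mathsf m$ be the leading monomial of $\Sigma_2$, whose coefficient is $B_2$. Expand $(A+\Sigma_1+\Sigma_2)^g$.

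If $e_1\ge0$, consider the monomial $(y_1^{e_1}\log y_1)^{g-1}\mathsf m$. If $e_1<0$, consider $y_1^{(g-1)e_1}\mathsf m$. In both cases the monomial is mixed, because $g\ge2$. It arises only from the terms with exactly one factor $\Sigma_2$, and its coefficient is $gB_1^{g-1}B_2\ne0$. Apply Lemma 4 and Eq. (4.2). ∎

### 4.3 Passing to a subtable

Choose a set $J_f$ of states for each factor, and let $E$ lie among the cells that use only those states. Then all critical zeros lie on the face $\Theta_J$ where each factor is supported on $J_f$.

To see this, note that $1-P_z$ is homogeneous of degree $r_f$ in the coordinates $J_f$. At a zero of $P_z$, moving mass proportionally from $J_f$ to an outside state therefore changes $P_z$ at a nonzero rate. This excludes critical zeros off $\Theta_J$. On $\Theta_J$ it shows that the derivatives in the outside coordinates are nonzero.

So the hypotheses of Lemma 3 need only be checked on $\Theta_J$. There $P_z=\sum_v(1-z_v)x_v$, with the sum over the subtable and $z_v=0$ off $E$.

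## 5 Models without a closed form

In each of Sections 5.1–5.3 we show that the symbol of $L$ vanishes on a real open subset of the parameter space of an irreducible variety $\Lambda$. It then vanishes on all of $\Lambda$. We next find two points of $\Lambda$ that contradict Proposition 1.

### 5.1 Three or more readings

If $M\ge3$, one of the rows below applies. Keep two states of the factors named in that row and one state of every other factor, and let $E$ be the resulting subtable. Write $\theta_f$ for the success probabilities of the named factors, and $s,t,w$ for the variables $2\theta_f-1$. On this subtable any polynomial of multidegree $(r_f)$ is some $P_z$, and we choose the following.

| factors | $P_{z^0}$ |
|---|---|
| one with $r\ge3$ | $s^2(1+s)$ |
| one with $r=2$, and another | $s\,(3t+st-2s)$ |
| three with $r=1$ | $st+sw+tw+3stw$ |

Each polynomial has exactly two critical zeros, both nondegenerate: the vertex $(-1,\dots,-1)$ and the origin.

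- For the first polynomial this is immediate.
- The zero set of the second consists of $s=0$ and the graph $t=2s/(3+s)$. They cross transversally at the origin and meet the open edges transversally. The only vertex on them is $(-1,-1)$, where the gradient is $(3,-2)$.
- The third has vertex values $0,2,-4,6$, gradient $(1,1,1)$ at the vanishing vertex, and critical values $\frac12$ and $-\frac14$ on the facets. At an interior critical zero, Euler's identity gives $stw=st+sw+tw=0$. The point then lies on a coordinate axis, where the gradient vanishes only at the origin. The Hessian there is nonsingular.

Proposition 2 therefore applies. From now on let $M\ge3$ count the readings of the named factors. Index the cells by their success counts $v=(v_f)$, so that the vanishing vertex corresponds to cell $0$.

The variety $\Lambda$ is parameterized as follows. The point $\theta$ has coordinates outside $\{0,1\}$. The vector $z$ satisfies $z_0=1$ and makes $\theta$ a critical zero. The counts are $u_v=c\,z_vx_v(\theta)$ for $v\ne0$, and $u_0$ is free. The conditions on $z$ are affine and independent, because some polynomial of the given multidegree is singular at $\theta$ and nonzero at the vertex. So the parameter space is irreducible.

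Given $u$, put $n=\sum_{v\ne0}u_v$ and $a_f=\sum_vu_vv_f/r_f$. Let $c\notin\{0,a_1,\dots\}$ be a root of

$$\prod_f(c-a_f)^{r_f}=c^{M-1}(c-n).\tag{5.1}$$

This is Darroch's (1958) equation for the population size in a capture–recapture census. Set $\theta_f=a_f/c$, $z_0=1$, and $z_v=u_v/(c\,x_v(\theta))$ for $v\neq0$. Then $\sum_vz_vx_v=x_0+n/c=1$, and $\sum_vz_vx_v\,(v_f-r_f\theta_f)=0$. Hence $\theta$ is a critical zero and $(z,u)\in\Lambda$.

The linear forms $n,a_1,a_2,\dots$ are independent. Fix positive values of the $a_f$. Equation (5.1) has degree $M-1$ in $c$, with leading coefficient $n-\sum r_fa_f$, and its next coefficient is positive. As $n\to\sum r_fa_f$, one root tends to infinity while the other $M-2\ge1$ stay bounded. None of the roots equals $0$ or an $a_f$.

At the all-success cell, $z_v=u_vc^{M-1}/\prod_fa_f^{r_f}$. Its modulus differs between the large root and a bounded one, on an open set of $u$. This contradicts Proposition 1.

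### 5.2 Two readings with at least three states each

**Two factors.** Take a $3\times3$ subtable, and let $E$ omit the cells $13$ and $31$. On the subtable $P_z=a^{\mathsf T}\xi\,b$, where $\xi=1-z$ and $a,b$ are the row and column vectors. Choose

$$\xi=\begin{pmatrix}4&-2&1\\-2&1&-1\\1&-1&1\end{pmatrix}.$$

A critical zero supported on $I\times J$ requires $\xi_{IJ}$ to have both a left and a right kernel. The only vanishing minors of $\xi$ are the upper-left and lower-right $2\times2$ minors. They give the critical zeros $a=b=(\frac13,\frac23,0)$ and $a=b=(0,\frac12,\frac12)$. The transverse derivatives are $-\frac13$ and $-\frac12$, and the Hessians along the faces are nonsingular. Both faces have dimension two, so Proposition 2 applies.

Each of the two blocks of $\xi$ is determined by its critical zero and the shared entry $\xi_{22}$. So $\Lambda$ is parameterized through Eq. (4.3) by $(\theta_1,\theta_2,z_{22},c_1,c_2)$, and it is irreducible.

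Given $u$, split the shared count as $u_{22}=n_1+n_2$. Let $c_i$ be the total of the completed block $i$, and let $\theta_i$ be its fitted independence model. Set $z_v$ equal to the count divided by $c_ix_v(\theta_i)$. This makes $\theta_i$ a critical zero. It gives a point of $\Lambda$ provided that the two blocks assign the same value to $z_{22}$:

$$z_{22}=\frac{n_1(n_1+K_1)}{(n_1+a_1)(n_1+b_1)}=\frac{n_2(n_2+K_2)}{(n_2+a_2)(n_2+b_2)}.\tag{5.2}$$

Here $a_i,b_i$ are the off-diagonal counts of block $i$, and $K_i$ is the total of its three unshared cells.

Take $a_i=b_i=1$, $K_i=3$ and $u_{22}=0$. Clearing denominators in Eq. (5.2) gives $n_1(n_1^2+3)=0$. The roots are simple, and no margin of either block vanishes at them. The root $n_1=0$ has $z_{22}=0$, and the other two have $z_{22}\ne0$. The roots persist for nearby $u$, which contradicts Proposition 1.

**One factor read twice.** Take three states, let $E=\{11,12,22,23,33\}$, and choose

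$$P_{z^0}=\tfrac12(\theta_1-\theta_2+\theta_3)^2+\theta_1\theta_3.$$

Every $z_v^0$ is positive, and $P_{z^0}\ge0$ on $\Theta$. Its only zeros are the nondegenerate minima $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$. Their faces have odd dimension, so we establish the conclusion of Proposition 2 directly.

Take $z$ near $z^0$ with $y_1=y_2=0$, so that still $P_z\ge0$. Define $u$ by Eq. (4.3), with $c_1,c_2>0$. Every mixture satisfies $\sum_Ez_vp_v\le1$. Under this constraint, $\prod_Ep_v^{u_v}$ has the unique maximizer $\hat p_v=u_v/(|u|z_v)$. This point is the mixture of the two zeros with weights proportional to $c_1,c_2$, so it lies in the support of the prior.

When $U/N\to u$, the posterior therefore concentrates at $\hat p$. The coefficients $G_U$ of $G$ then satisfy $G_{U-e_v}/G_U\to u_v/(|u|\hat p_v)=z_v$. Take the coefficient of $z^U$ in $LG=0$ and divide by $N^{\operatorname{ord}L}G_U$. In the limit, the symbol of $L$ vanishes at $(z,u)$.

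The construction of points of $\Lambda$ is the same as for two factors. It leads to Eq. (5.2), with $a_i=b_i$ equal to half the off-diagonal count of block $i$. The same numerical choice gives the contradiction.

### 5.3 The $2\times k$ table under the uniform prior

Let $k\ge3$, and let $E$ be the first three columns. Put $w_j=z_{1j}\theta+z_{2j}(1-\theta)$ and $m_j=z_{1j}-z_{2j}$. Comparing power series gives

$$\Phi=(k-1)\int_0^1d\theta\int_0^1\frac{(1-t)^{k-2}\,dt}{(1-tw_1)(1-tw_2)(1-tw_3)}.$$

One of the two singularities that we need appears only after analytic continuation.

**A second solution.** The function $\Phi$ is holomorphic on the upper tube, where all $\operatorname{Im}z_v>0$, and on the lower tube. Consider a real point with $z_{11},z_{21}>1$ and the other entries in $(0,1)$. The continuations $\Phi^{\rm up}$ and $\Phi^{\rm low}$ from the two tubes are holomorphic near that point. Taking the residue at $t=1/w_1$ shows that their difference is a nonzero constant times

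$$D=\int_0^1\frac{(w_1-1)^{k-2}\,w_1^{3-k}}{(w_1-w_2)(w_1-w_3)}\,d\theta.$$

By partial fractions, $D$ is a rational function plus rational multiples of the logarithms of

$$\frac{z_{11}-z_{12}}{z_{21}-z_{22}},\qquad\frac{z_{11}-z_{13}}{z_{21}-z_{23}},\qquad\frac{z_{11}}{z_{21}}.$$

The coefficient of the first logarithm is the rational function

$$T=\frac{(w_1-1)^{k-2}\,w_1^{3-k}}{(m_1-m_2)(w_1-w_3)},\qquad\text{evaluated at }\theta=\frac{z_{22}-z_{21}}{m_1-m_2}.$$

Continue $\Phi^{\rm up}$ into the lower tube and wind $j$ times around $z_{11}=z_{12}$. The function $\Phi^{\rm low}$ is unchanged, so $\Phi^{\rm up}$ returns as $\Phi^{\rm up}+j\kappa T$, with a constant $\kappa\ne0$. Hence $L$ kills $(\Phi+j\kappa T)^g$ for every integer $j$. This is a polynomial in $j$, so $L$ kills its coefficients, and in particular $\Phi\,T^{g-1}$.

**The crossing.** Choose

$$1-z^0=\begin{pmatrix}3&1&-1\\1&-1&1\end{pmatrix}.$$

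The only critical zero is $\theta=\frac12$ with column vector $(0,\frac12,\frac12)$, and it is nondegenerate. Lemma 3 gives $\Phi_+=A+By_1^{k-2}\log y_1$.

At $z^0$ we have $m_1=m_2=-2$, $m_3=2$ and $z_{21}\ne z_{22}$. Put $y_2=m_1-m_2$. Then $y_2T$ is regular near $z^0$, with value $m_1/(m_1-m_3)\ne0$. So $\Phi_+T^{g-1}$ contains the mixed monomial $y_1^{k-2}\log y_1\cdot y_2^{1-g}$, and Lemma 4 applies.

**Two points of $\Lambda$.** The locus $y_1=y_2=0$ is parameterized by $(\theta,m_2,m_3,z_{21})$, through

$$z_{1j}=1+m_j(1-\theta),\qquad z_{2j}=1-m_j\theta\quad(j=2,3),\qquad z_{11}=z_{21}+m_2.$$

With $h$ and $\nu$ as in Section 3.2, its conormal vectors $\zeta$ have the columns

$$a\,h,\qquad s_2\,\nu(\theta)-a\,h,\qquad s_3\,\nu(\theta),$$

where $(s_2,s_3)=c\,(m_3,-m_2)$. The resulting variety $\Lambda$ is irreducible.

Given $u$ with column totals $n_1,n_2,n_3$, set

$$s_2=n_1+n_2,\quad s_3=n_3,\quad m_3=\frac{u_{13}-n_3\theta}{n_3\theta(1-\theta)},\quad m_2=-\frac{s_3m_3}{s_2},\quad a=\frac{n_1}{m_2},\quad z_{21}=-\frac{u_{21}}a.$$

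These values reproduce the first and third columns of $u$ and the total of the second. They reproduce $u_{12}$ exactly when

$$\big[(2n_1+n_2+n_3)\theta-n_1-u_{12}-u_{13}\big](n_3\theta-u_{13})=n_1(n_1+n_2)\,\theta(1-\theta).$$

Take the last two columns positive and generic, and $n_1$ small but nonzero. The two roots are near $u_{13}/n_3$ and $(u_{12}+u_{13})/(n_2+n_3)$, and all the denominators above are nonzero at both. Since $z_{13}=u_{13}/(n_3\theta)$, the two points have different values of $|z_{13}|$. This contradicts Proposition 1 and completes Theorem 1(b).

### 5.4 The binomial mixture with two trials

One model remains. Take all three cells, and put $\xi=1-z$. Then

$$P_z=\xi_0(1-\theta)^2+2\xi_1\theta(1-\theta)+\xi_2\theta^2=c(\theta-t_1)(\theta-t_2),\qquad\Delta=\xi_1^2-\xi_0\xi_2.$$

Let $\pi$ be the Beta prior density, a polynomial. Let $H=\mathbb C[z^{\pm1},\Delta^{-1}]/\mathbb C[z^{\pm1}]$ be the $\mathcal D$-module of polar parts along the cone $\Delta=0$.

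**Step 1: a nonzero submodule of $H$ is a subquotient of $\mathcal DG$.** Let $\omega_i$ be the residue of $\pi/P_z^\alpha$ at $t_i$, and put $\rho=\omega_1-\omega_2$. Moving $t_i$ around $1$ changes $\Phi$ by $\pm2\pi i\,\omega_i$. So $\Phi+2\pi i\,j\rho$ is a branch of $\Phi$ for every integer $j$. As in Section 5.3, every operator that kills $G$ kills each $\Phi^\delta\rho^{g-\delta}$. Choose $\delta\in\{0,1\}$ with $g-\delta$ even, and call this function $\Psi$.

The function $\rho^2$ is symmetric in $t_1,t_2$, hence rational in $z$. It has a pole along $\Delta=0$, because the leading terms of $\omega_1$ and $\omega_2$ are opposite nonzero multiples of $(t_1-t_2)^{1-2\alpha}$.

Work near a generic point of the cone with $\xi>0$. There $\Phi$ is holomorphic and positive. On the cone it equals $c^{-\alpha}\int\pi(\theta)(\theta-t)^{-2\alpha}d\theta$, a rational function plus a rational multiple of $\log(\xi_2/\xi_0)$.

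The polar part of $\Psi$ generates a quotient of $\mathcal DG$. After multiplication by a suitable polynomial, that polar part becomes $\varphi/\Delta$, where

$$\varphi=R_0+R_1\log(\xi_2/\xi_0)$$

is nonzero on the cone and $R_0,R_1$ are polynomials.

If $R_1\ne0$ on the cone, use the vector field $X=\xi_2\partial_{\xi_2}-\xi_0\partial_{\xi_0}$, which kills $\Delta$. The operator $R_1X-(XR_1)$ replaces $\varphi$ by the polynomial $R_1^2\,X(\varphi/R_1)$. This polynomial is nonzero on the cone, because the logarithm is not rational along the orbits of $X$. In either case the quotient of $\mathcal DG$ contains a nonzero element of $H$.

**Step 2: a first-order recurrence.** Let $H'\subset H$ be the submodule generated by that element. Then $K\otimes H'$ is triangular, possibly zero. Take a nonzero $\eta\in H'$ whose image lies in the first line of the flag, or any nonzero $\eta$ if $K\otimes H'=0$. It is killed by a nonzero operator $L=A(\vartheta)+B(\vartheta)z_1^m$. Write the symbol of $L$ as $\bar A(u)+z_1^m\bar B(u)$.

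Multiplying $\eta$ by a monomial, and conjugating $L$ accordingly, we may assume that $\eta$ lies in $H_0=\mathbb C[\xi,\Delta^{-1}]/\mathbb C[\xi]$. The highest pole of $L\eta$ must cancel. So the symbol vanishes on the conormal variety of the cone.

**Step 3: the symbol also vanishes over the vertex $z=(1,1,1)$.** Grade $H_0$ by degree in $\xi$. The lowest-degree part of $L\eta=0$ says that $q(\partial)$ kills the lowest-degree part of $\eta$, where $q$ is the symbol at the vertex. It suffices to show that every irreducible homogeneous operator with constant coefficients is injective on $H_0$.

Such an operator raises the order of the pole unless its symbol is the quadratic form dual to $\Delta$. In that case it is, up to scale, the wave operator $\square$ of $\Delta$. The module $H_0$ is the direct sum of the spaces $\Delta^{-n}\mathcal H_d$, where $n\ge1$ and $\mathcal H_d$ consists of the harmonic polynomials of degree $d$. In three variables,

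$$\square\,(\Delta^{-n}f)=2n\,(2n-2d-1)\,\Delta^{-n-1}f,\qquad f\in\mathcal H_d.\tag{5.3}$$

The factor $2n-2d-1$ is odd, so $\square$ is injective as well. Hence $q=0$.

**Conclusion.** By Step 3 the symbol is $\bar A(u)(1-z_1^m)$, with $\bar A\ne0$. For every positive $u$, the conormal variety of the cone contains the point with $z_v=u_v/(|u|\,x_v(\hat\theta))$, where $\hat\theta=(u_1+2u_2)/(2|u|)$. The coordinate $z_1$ is a nonconstant rational function of $u$. So the symbol does not vanish on that variety, which contradicts Step 2.

Every model in Theorem 1(c) falls under Section 5.1, 5.2 or 5.4. The proof of Theorem 1 is complete. ∎

### 5.5 The Dirichlet process limit

**Proposition 3.** *For any model of Section 2.1, consider the Dirichlet process mixture with concentration $\alpha>0$ and base measure a product of Dirichlet distributions with positive integer hyperparameters. Let $v$ be the cell in which every reading takes the first state. Then $n\mapsto Z_{\rm DPM}(ne_v)$ satisfies no nontrivial linear recurrence with polynomial coefficients.*

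*Proof.* Put $T=x_v(\theta)$, with $\theta$ drawn from the base measure. By the identity of Cifarelli and Regazzini (1990),

$$\sum_n\frac{(\alpha)_n}{n!}\,Z_{\rm DPM}(ne_v)\,z^n=\exp\big(-\alpha\,\mathbb E\log(1-zT)\big).$$

The variable $-\log T$ is a finite sum of independent exponential variables. So $\bar F(t)=\mathbb P(T>t)$ extends to a nonconstant analytic function near $t=1$. Near $z=1$,

$$\mathbb E\log(1-zT)=-\int_0^1\frac{z\,\bar F(t)}{1-zt}\,dt=\bar F(1/z)\log(1-z)+\text{holomorphic}.$$

Winding $j$ times around $z=1$ multiplies the generating function by $\exp(-2\pi i\,j\alpha\,\bar F(1/z))$. These branches are linearly independent. The generating function therefore satisfies no linear differential equation with polynomial coefficients, as it would if a recurrence existed. ∎

## 6 Discussion

Under uniform priors, the harmonic-number formula for one categorical variable extends to every finite number of components and to exactly one further model, the $2\times2$ table. The boundary of this list is narrow. Adding a third column destroys the closed form, although a change of prior restores it.

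Giving the two binary readings a common parameter also destroys it, and Eq. (5.3) indicates why. The $2\times2$ table has a quadratic cone in four variables, where $\square\Delta^{-1}=0$ and Step 3 of Section 5.4 fails. The two-trial binomial has a cone in three variables. The same parity lies behind Huygens' principle.

### 6.1 Scope

The positive results prove that a triangular system exists. They do not bound its size, and the resulting formulas may be long.

The negative results at finite $g$ exclude formulas valid as several counts vary. They allow a closed form on a particular ray, and they do not decide the ray $n(1,4,6,4,1)$ studied by Schwartz and Sen. They concern formulas only and give no lower bound on the cost of computing the evidence.

### 6.2 Open problems

For $2\times k$ tables with $k\ge3$ and $\alpha<\sum_j\beta_j$, we have settled only the uniform prior. Non-integer hyperparameters are untreated. We expect that, in the negative cases of Theorem 1, the evidence along a typical single ray is not Liouvillian either. Proving this would require controlling how the recurrence system specializes to a line.

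## A Proof of Lemma 3

For real $z$ we have $\Phi(z/(1-i\varepsilon))=(1-i\varepsilon)^\alpha\,\mathbb E(P_z-i\varepsilon)^{-\alpha}$. Use a smooth partition of unity on $\Theta$. Pieces supported away from the zeros of $P_{z^0}$ contribute smooth functions. On the other pieces write

$$(P_z-i\varepsilon)^{-\alpha}=\frac{i^\alpha}{\Gamma(\alpha)}\int_0^\infty\tau^{\alpha-1}e^{-i\tau P_z-\varepsilon\tau}\,d\tau.$$

Near a noncritical zero, integrate by parts in a direction tangent to its face. No boundary terms arise, and the integral over $\theta$ decays faster than every power of $\tau$. The contribution is smooth.

Near a nondegenerate critical zero, integrate by parts in each transverse coordinate. The prior density vanishes to order $\beta-1$ in a coordinate with hyperparameter $\beta$, so the first nonzero boundary term has order $\tau^{-\beta}$. Then apply stationary phase with parameters along the face (Hörmander, 1990, Theorem 7.7.6). The integral over $\theta$ has the expansion

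$$e^{-i\tau y_i(z)}\sum_{j\ge0}c_j(z)\,\tau^{-e_i-\alpha-j},$$

with smooth coefficients and $c_0(z^0)\ne0$. Truncating late enough makes the remainder and any prescribed number of its $z$-derivatives integrable against $\tau^{\alpha-1}d\tau$.

For $y>0$, the limit of $\int_1^\infty\tau^{-e-1}e^{-i\tau y-\varepsilon\tau}d\tau$ is an entire function plus a nonzero multiple of $y^e$. When $e$ is a nonnegative integer, $y^e$ is replaced by $y^e\log y$. The convergence holds with all derivatives, locally uniformly in $y>0$. Borel's lemma sums the resulting series in $y_i$ into smooth functions $B_i$ and $C_i$. What remains has derivatives of every order, and is absorbed into $A$. ∎
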